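\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,cite}

\newcommand{\E}{\mathds{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\wt}{\widetilde{\boldsymbol{w}}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\F}{\boldsymbol{\mathcal{F}}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Second-Order Guarantees for Diffusion Learning: A Short Proof by Time-Averaging}
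\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Vlaski and Sayed states that the diffusion strategy with a small constant step-size $\mu$ reaches an approximately second-order stationary point, with any prescribed probability less than one, in $O(1/\mu^3)$ iterations. We give a short and self-contained proof under the same assumptions. The proof does not show that the cost decreases near a saddle-point. It uses the standard first-order descent inequality and one scalar recursion to show that strict saddle-points account for a vanishing fraction of the iterations. The argument also lowers the iteration bound to $O(1/\mu^2)$ and applies to an iterate drawn uniformly at random.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that $N$ agents, linked by a graph, wish to fit a common parameter $w\in\mathds{R}^M$. Agent $k$ has a possibly non-convex cost $J_k(w)$, of which it sees only stochastic gradients $\widehat{\nabla J}_k(w)$. The common goal is to minimize
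\begin{equation}
J(w)\triangleq\sum_{k=1}^N p_kJ_k(w),
\end{equation}
with the weights $p_k$ given in~\eqref{eq:perron}. In the diffusion strategy~\cite{Sayed14}, every agent takes a stochastic gradient step and then averages with its neighbors:
\begin{subequations}\label{eq:diffusion}
\begin{align}
\boldsymbol{\phi}_{k,i}&=\w_{k,i-1}-\mu\widehat{\nabla J}_k(\w_{k,i-1}),\\
\w_{k,i}&=\sum_{\ell=1}^N a_{\ell k}\boldsymbol{\phi}_{\ell,i}.
\end{align}
\end{subequations}

The main result of Vlaski and Sayed~\cite[Theorem 2]{PartII} concerns the centroid $\w_{c,i}\triangleq\sum_kp_k\w_{k,i}$. For sufficiently small $\mu$, with probability at least $1-\pi$, the centroid reaches a point where $\|\nabla J\|^2\le O(\mu)$ and $\lambda_{\min}(\nabla^2J)\ge-\tau$ within
\begin{equation}\label{eq:old}
\frac{J(w_{c,0})-J^o}{\mu^2c_2\pi}\,i^s,\qquad
i^s=\frac{\log(2M\sigma^2/\sigma_\ell^2+1)}{\log(1+2\mu\tau)},
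\end{equation}
iterations. Here $J^o$ is a lower bound on $J$, and the other constants are defined below. We prove this theorem with the factor $i^s$, which is of order $1/(\mu\tau)$, replaced by one.

\subsection{Related Works}
The argument in~\cite{PartII} and its companion~\cite{PartI} has four stages. It bounds the fourth moment of the network disagreement. It then couples the centroid to an auxiliary short-term model, in the manner of~\cite{Ge15}, through five deviation bounds. Next, it shows that the model lowers the cost, by weighing the noise on the negative eigenspace of the Hessian against the noise on its complement. Finally, it telescopes along a random sequence of times. The later treatments~\cite{VSsgd,VSspeedup,VSsurvey} retain the short-term model and the descent through saddle-points. The simplest version known to us is~\cite{VSsgd}, which treats a single agent under a weaker noise bound and so needs only the last three stages.

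For centralized algorithms, the works~\cite{Daneshmand18,Jin19,Fang19} prove descent near a saddle-point by another route. An iterate that fails to lower the cost cannot travel far, and this conflicts with exponential growth along a direction of negative curvature. These works assume bounded or sub-Gaussian noise, and they either modify the algorithm or require dispersive noise. They also track the joint dependence on the gradient and curvature tolerances, which we do not try to optimize. We borrow their comparison of exponential growth with slow displacement. We apply it at a uniformly random time, where the displacement bound holds with no case distinction.

The random time comes from the first-order analysis of~\cite{Ghadimi13}; see~\cite{Lian17} for time-averaged bounds over networks. Solving an unstable recursion backwards from infinity is the Lyapunov--Perron device. It appears in the literature on almost sure avoidance of unstable points under diminishing step-sizes~\cite{BD96,Qiu26}, a subject that goes back to~\cite{Pemantle90}; see~\cite{RT23} for corrections to~\cite{BD96}. Our last step is the classical comparison of first, second and fourth moments~\cite{Berger97}.

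The closest results in spirit show that the invariant laws of constant step-size recursions put little mass near saddle-points~\cite{FP99,LiWu26}. In particular, Li and Wu~\cite{LiWu26} also start from an $O(\mu)$ bound on the mean-square gradient, and they obtain quantitative estimates. Their setting is a stationary Markov chain with a confining drift and finitely many hyperbolic equilibria. None of these properties is assumed here.

The contribution of this work is to replace the last three stages of the proof in~\cite{PartII} by an estimate on one scalar sum and a union bound. The first stage is needed only for second moments. Table~\ref{tab:comparison} compares the two proofs. No result of~\cite{PartI,PartII} is invoked: we use only the Perron--Frobenius theorem and elementary inequalities.

\begin{table*}\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}\toprule
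& Proof in~\cite{PartI,PartII} & This work\\ \midrule
Network disagreement & Fourth moment & Second moment\\
Local dynamics & Auxiliary process in $\mathds{R}^M$, five deviation bounds & Exact scalar recursion, one deviation bound\\
Saddle-points & Descent of $J$, by a weighted-variance recursion & Occupation bound, by moments of a scalar sum\\
Conclusion & Telescoping along random times & Union bound\\
Iterations & $i^s\,(J(w_{c,0})-J^o)/(\mu^2c_2\pi)$ & $(J(w_{c,0})-J^o)/(\mu^2c_2\pi)$\\ \bottomrule
\end{tabular}
\medskip
\caption{The two proofs. The algorithm, the assumptions and the target set are the same.}\label{tab:comparison}
\end{table*}

\section{Review of the First-Order Theory}
\subsection{Modeling Conditions}
The seven assumptions in this section and the next are those of~\cite{PartII}, with the same numbering. The initial iterates $w_{k,0}$ are deterministic and need not agree. We suppose that $J\ge J^o$ and write $\Delta\triangleq J(w_{c,0})-J^o$.

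\begin{assumption}[\textbf{Strongly-connected graph}]\label{as:graph}
The matrix $A=[a_{\ell k}]$ is non-negative and satisfies $\one^\T A=\one^\T$. Its graph is strongly connected, and $a_{kk}>0$ for some $k$.
\end{assumption}
Such a matrix is primitive. By the Perron--Frobenius theorem~\cite{Horn}, there is a vector $p$ with
\begin{equation}\label{eq:perron}
Ap=p,\qquad\one^\T p=1,\qquad p_k>0,
\end{equation}
and $B\triangleq A-p\one^\T$ has spectral radius less than one. Hence $\kappa\triangleq\sum_{l\ge0}\|B^l\|$ is finite and at least one.

\begin{assumption}[\textbf{Lipschitz gradients}]\label{as:lip}
For all $k,x,y$, we have $\|\nabla J_k(x)-\nabla J_k(y)\|\le\delta\|x-y\|$, where $\delta>0$.
\end{assumption}

\begin{assumption}[\textbf{Bounded gradient disagreement}]\label{as:dis}
For all $k,\ell,x$, we have $\|\nabla J_k(x)-\nabla J_\ell(x)\|\le G$.
\end{assumption}

Let $\F_i$ be the $\sigma$-field generated by all iterates up to time $i$.

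\begin{assumption}[\textbf{Gradient noise process}]\label{as:noise}
For some $\sigma>0$, the errors $\s_{k,i}\triangleq\widehat{\nabla J}_k(\w_{k,i-1})-\nabla J_k(\w_{k,i-1})$ obey
\begin{gather}
\E\{\s_{k,i}|\F_{i-1}\}=0,\qquad\E\{\|\s_{k,i}\|^4|\F_{i-1}\}\le\sigma^4,\\
\E\{\s_{k,i}\s_{\ell,i}^\T|\F_{i-1}\}=0\quad(k\ne\ell).\label{eq:uncorrelated}
\end{gather}
\end{assumption}

\begin{assumption}[\textbf{Lipschitz Hessians}]\label{as:hess}
The costs are twice differentiable, and $\|\nabla^2J_k(x)-\nabla^2J_k(y)\|\le\rho\|x-y\|$ for all $k,x,y$.
\end{assumption}
As a convex combination of the $J_k$, the cost $J$ satisfies the same two Lipschitz conditions.

\begin{definition}[\textbf{Sets}]
Fix $\tau>0$ and $0<\pi<1$. With $c_1\triangleq(1-2\mu\delta)/2$ and $c_2\triangleq\delta\sigma^2/2$, partition $\mathds{R}^M$ into
\begin{align}
\mathcal{G}&\triangleq\Big\{w:\|\nabla J(w)\|^2\ge\mu\frac{c_2}{c_1}\Big(1+\frac1\pi\Big)\Big\},\label{eq:G}\\
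\mathcal{H}&\triangleq\{w\notin\mathcal{G}:\lambda_{\min}(\nabla^2J(w))\le-\tau\},\\
\mathcal{M}&\triangleq\{w\notin\mathcal{G}:\lambda_{\min}(\nabla^2J(w))>-\tau\}.
\end{align}
\end{definition}
These are the points of large gradient, the approximate strict saddle-points, and the approximately second-order stationary points, respectively.

Throughout, we take
\begin{equation}\label{eq:mu}
0<\mu\le\min\{1,\,1/(8\delta\kappa^2)\},
\end{equation}
so that $\mu\delta\le1/8$. The letter $C$ denotes a constant that may change from line to line. It never depends on $\mu$, on $\pi$, or on a time index or horizon.

\subsection{First-Order Results}
The estimates in this subsection are of a standard kind~\cite{Ghadimi13,Lian17,PartI}, and we prove them in the form needed later. Write
\begin{equation}
\g_i\triangleq\nabla J(\w_{c,i}),\qquad
\be_i\triangleq\Big(\sum_k\|\w_{k,i}-\w_{c,i}\|^2\Big)^{1/2}.
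\end{equation}
Averaging~\eqref{eq:diffusion} with the weights $p_k$ and using $Ap=p$ gives
\begin{equation}\label{eq:centroid}
\w_{c,i+1}=\w_{c,i}-\mu(\g_i+\bd_i+\s_{i+1}),
\end{equation}
where $\bd_i\triangleq\sum_kp_k\nabla J_k(\w_{k,i})-\g_i$ and $\s_i\triangleq\sum_kp_k\s_{k,i}$. This identity shows that $\s_i$ is $\F_i$-measurable. By Assumptions~\ref{as:lip} and~\ref{as:noise} and convexity, $\|\bd_i\|\le\delta\be_i$ and
\begin{equation}\label{eq:noise}
\E\{\s_{i+1}|\F_i\}=0,\qquad\E\{\|\s_{i+1}\|^4|\F_i\}\le\sigma^4.
\end{equation}

\begin{lemma}[\textbf{Network disagreement}]\label{lem:network}
Under Assumptions~\ref{as:graph}--\ref{as:noise}, for every integer $L\ge1$,
\begin{equation}\label{eq:sume}
\sum_{i<L}\E\,\be_i^2\le C(1+\mu^2L).
\end{equation}
\end{lemma}
\begin{IEEEproof}Appendix~\ref{ap:network}.\end{IEEEproof}

\begin{definition}[\textbf{Random time}]\label{def:time}
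Suppose $\Delta>0$, and fix an integer
\begin{equation}\label{eq:n}
n\ge\frac{\Delta}{\mu^2c_2\pi}.
\end{equation}
Let $\bt$ be uniform on $\{0,\dots,n-1\}$ and independent of the algorithm. For $j\ge0$, put $\wt_j\triangleq\w_{c,\bt}-\w_{c,\bt+j}$, and let $\F'_j$ be generated by $\bt$ and the iterates up to time $\bt+j$.
\end{definition}
On the event $\{\bt=i\}$, conditioning on $\F'_j$ is the same as conditioning on $\F_{i+j}$. Every conditional moment relation for $\s_{i+1}$ given $\F_i$ therefore carries over to $\s_{\bt+j+1}$ given $\F'_j$.

\begin{lemma}[\textbf{Bounds at a random time}]\label{lem:random}
Under Assumptions~\ref{as:graph}--\ref{as:noise}, in the setting of Definition~\ref{def:time}, for all $j\ge0$,
\begin{align}
\Pr\{\w_{c,\bt}\in\mathcal{G}\}&\le2\pi/3+C\mu,\label{eq:probG}\\
\E\,\be_{\bt+j}^2&\le C\mu^2(1+\mu j),\label{eq:e}\\
\E\|\wt_j\|^2&\le C\mu(1+\mu j)^3.\label{eq:move}
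\end{align}
\end{lemma}
\begin{IEEEproof}Appendix~\ref{ap:random}.\end{IEEEproof}
The important feature of~\eqref{eq:move} is that it holds for every $j$ and grows only polynomially in $j$.

\section{Escape from Saddle-Points}\label{sec:saddle}
Two further conditions ensure that noise is present in and around the set $\mathcal{H}$.

\begin{assumption}[\textbf{Lipschitz covariances}]\label{as:cov}
We have $\E\{\s_{k,i}\s_{k,i}^\T|\F_{i-1}\}=R_{s,k}(\w_{k,i-1})$, where, for some $\beta_R$ and $0<\gamma\le4$ and all $x,y$,
\begin{equation}\label{eq:holder}
\|R_{s,k}(x)-R_{s,k}(y)\|\le\beta_R\|x-y\|^\gamma.
\end{equation}
\end{assumption}
If $\gamma>1$, subdividing the segment from $x$ to $y$ shows that $R_{s,k}$ is constant, so that~\eqref{eq:holder} also holds with exponent one. From now on we take $\gamma\le1$ without loss of generality.

\begin{assumption}[\textbf{Gradient noise in strict saddle-points}]\label{as:saddle}
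There is a constant $\sigma_\ell>0$ such that
\begin{equation}
\sum_kp_k^2\,v^\T R_{s,k}(w)v\ge\sigma_\ell^2
\end{equation}
whenever $w\in\mathcal{H}$ and $v$ is a unit vector in the span of the eigenvectors of $\nabla^2J(w)$ with negative eigenvalues.
\end{assumption}

We may assume $\tau\le\delta$, since otherwise $\mathcal{H}$ is empty. When $\w_{c,\bt}\in\mathcal{H}$, let $-\bl$ be the smallest eigenvalue of $\nabla^2J(\w_{c,\bt})$ and let $\bv$ be a corresponding unit eigenvector. (For a measurable choice, normalize the first non-zero column of the orthogonal projector onto the eigenspace.) When $\w_{c,\bt}\notin\mathcal{H}$, put $\bv=0$ and $\bl=\tau$. Both variables are $\F'_0$-measurable, and in either case
\begin{equation}\label{eq:eigen}
\nabla^2J(\w_{c,\bt})\bv=-\bl\bv,\qquad\tau\le\bl\le\delta.
\end{equation}
We follow the linearized gradient, its error, and the noise in the single direction $\bv$:
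\begin{align}
\x_j&\triangleq\bv^\T\big(\g_{\bt}-\nabla^2J(\w_{c,\bt})\wt_j\big)=\bv^\T\g_{\bt}+\bl\bv^\T\wt_j,\label{eq:x}\\
\br_j&\triangleq\bv^\T(\g_{\bt+j}+\bd_{\bt+j})-\x_j,\\
\bxi_j&\triangleq\bv^\T\s_{\bt+j+1}.
\end{align}
By~\eqref{eq:centroid}, $\bv^\T(\wt_{j+1}-\wt_j)=\mu(\x_j+\br_j+\bxi_j)$. Multiplying by $\bl$ gives the exact recursion
\begin{equation}\label{eq:scalar}
\x_{j+1}-\x_j=\mu\bl\,(\x_j+\br_j+\bxi_j).
\end{equation}

This recursion is exponentially unstable, yet~\eqref{eq:move} allows $\E|\x_j|$ to grow only polynomially. That forces $\E|\x_j|$ to be as small as the error, namely $O(\mu)$. Summing~\eqref{eq:scalar} then shows that a sum of $1/\mu$ noise terms $\bxi_j$ has bounded mean absolute value. On the event $\w_{c,\bt}\in\mathcal{H}$, however, such a sum has size $1/\sqrt\mu$. The event must therefore be rare.

\begin{theorem}[Occupation of strict saddle-points]\label{th:saddle}
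Under Assumptions~\ref{as:graph}--\ref{as:saddle}, in the setting of Definition~\ref{def:time},
\begin{equation}
\Pr\{\w_{c,\bt}\in\mathcal{H}\}\le C\mu^{\gamma/2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:saddle}.\end{IEEEproof}
This bound takes the place of the intermediate descent estimate~\cite[Theorem 1]{PartII}, which we neither use nor reprove.

\section{Main Result}
At the random time, Lemma~\ref{lem:random} bounds the probability of $\mathcal{G}$ and Theorem~\ref{th:saddle} bounds that of $\mathcal{H}$. The remaining probability belongs to $\mathcal{M}$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:graph}--\ref{as:saddle} hold and let $J\ge J^o$. For every sufficiently small $\mu$, there is a deterministic time
\begin{equation}\label{eq:new}
i^o\le\frac{J(w_{c,0})-J^o}{\mu^2c_2\pi}
\end{equation}
such that $\Pr\{\w_{c,i^o}\in\mathcal{M}\}\ge1-\pi$. If $\Delta>0$, it suffices that $\mu$ satisfy~\eqref{eq:mu} and $\mu\le(\pi/C)^{2/\gamma}$, and then, for every $n$ as in~\eqref{eq:n},
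\begin{equation}\label{eq:average}
\frac1n\sum_{i<n}\Pr\{\w_{c,i}\in\mathcal{M}\}\ge1-\pi.
\end{equation}
\end{theorem}
\begin{IEEEproof}Appendix~\ref{ap:main}.\end{IEEEproof}

We have $i^s\ge1$ as soon as $\mu\tau\le M\sigma^2/\sigma_\ell^2$. The bound~\eqref{eq:new} is then at most~\eqref{eq:old}, so Theorem~\ref{th:main} contains~\cite[Theorem 2]{PartII}. Relation~\eqref{eq:average} also says how to find the point: stop at a uniformly random time.

The step-size condition is polynomial for fixed $\gamma$. Indeed, each constant $C$ in the appendices is bounded by a polynomial in $\delta$, $\rho$, $\sigma$, $G$, $\beta_R$, $N$, $\kappa$, the initial disagreement $e_0$, and the reciprocals of $\tau$, $\sigma_\ell$, $c_2$ and $\Delta$. The dimension $M$ enters only through these quantities.

\appendices

\section{Proof of Lemma~\ref{lem:network}}\label{ap:network}
Let $\boldsymbol{D}_i$ and $\boldsymbol{U}_i$ be the $M\times N$ matrices whose $k$-th columns are $\w_{k,i}-\w_{c,i}$ and $\widehat{\nabla J}_k(\w_{k,i})-\g_i$. Since $A(I-p\one^\T)=B$ and $\one^\T B=0$, recursion~\eqref{eq:diffusion} gives
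\begin{equation}
\boldsymbol{D}_{i+1}=(\boldsymbol{D}_i-\mu\boldsymbol{U}_i)B.
\end{equation}
By Assumptions~\ref{as:lip} and~\ref{as:dis}, the $k$-th column of $\boldsymbol{U}_i$ has norm at most $\delta\|\w_{k,i}-\w_{c,i}\|+G+\|\s_{k,i+1}\|$.

Define the norm $\|X\|_B\triangleq\sum_{l\ge0}\|XB^l\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. It satisfies $\|X\|_F\le\|X\|_B\le\kappa\|X\|_F$, and hence
\begin{equation}
\|XB\|_B=\|X\|_B-\|X\|_F\le(1-1/\kappa)\|X\|_B.
\end{equation}
For $\varepsilon_i\triangleq(\E\|\boldsymbol{D}_i\|_B^2)^{1/2}$, Minkowski's inequality and~\eqref{eq:mu} yield
\begin{align}
\varepsilon_{i+1}&\le(1-1/\kappa)\varepsilon_i+\mu\kappa\big(\delta\varepsilon_i+\sqrt N(G+\sigma)\big)\notag\\
&\le\big(1-1/(2\kappa)\big)\varepsilon_i+C\mu.
\end{align}
Thus $(\E\,\be_i^2)^{1/2}\le\varepsilon_i\le(1-1/(2\kappa))^i\kappa e_0+C\mu$. Squaring and summing proves~\eqref{eq:sume}.

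\section{Proof of Lemma~\ref{lem:random}}\label{ap:random}
The gradients are Lipschitz, so the iterates are square-integrable by induction. The inequality $J(y)\le J(x)+\nabla J(x)^\T(y-x)+\frac\delta2\|y-x\|^2$, together with~\eqref{eq:centroid} and~\eqref{eq:noise}, gives
\begin{align}
&\E\{J(\w_{c,i+1})|\F_i\}-J(\w_{c,i})\notag\\
&\quad\le-\mu\g_i^\T(\g_i+\bd_i)+\tfrac12\mu^2\delta\|\g_i+\bd_i\|^2+\mu^2c_2\notag\\
&\quad\le-\tfrac34\mu\|\g_i\|^2+3\mu\|\bd_i\|^2+\mu^2c_2.
\end{align}
The last line uses $|\g_i^\T\bd_i|\le\frac18\|\g_i\|^2+2\|\bd_i\|^2$ and $\mu\delta\le\frac18$. Take expectations and sum over $i<L$. By $J\ge J^o$ and Lemma~\ref{lem:network},
\begin{equation}\label{eq:sumg}
\sum_{i<L}\E\|\g_i\|^2\le\frac43\Big(\frac\Delta\mu+\mu c_2L\Big)+C(1+\mu^2L).
\end{equation}

Condition~\eqref{eq:n} gives $\Delta/(\mu n)\le\mu c_2\pi$ and $1/n\le C\mu^2$. Taking $L=n$ in~\eqref{eq:sumg} and dividing by $n$, we find
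\begin{equation}
\E\|\g_{\bt}\|^2\le\tfrac43\mu c_2(1+\pi)+C\mu^2.
\end{equation}
Since $0<c_1\le\frac12$, the threshold in~\eqref{eq:G} is at least $2\mu c_2(1+\pi)/\pi$. Markov's inequality now gives~\eqref{eq:probG}.

Any non-negative sequence $\boldsymbol{z}_i$ independent of $\bt$ satisfies $\E\,\boldsymbol{z}_{\bt+j}\le\frac1n\sum_{i<n+j}\E\,\boldsymbol{z}_i$. Apply this to~\eqref{eq:sume} and~\eqref{eq:sumg} with $L=n+j$, and note that $j/n\le C\mu j$. We obtain~\eqref{eq:e} and
\begin{equation}
\E\|\g_{\bt+j}\|^2\le C\mu(1+\mu j).
\end{equation}
Finally, $\wt_j=\mu\sum_{l<j}(\g_{\bt+l}+\bd_{\bt+l})+\mu\sum_{l<j}\s_{\bt+l+1}$. Minkowski's inequality for the first sum and orthogonality of martingale differences for the second give
\begin{equation}
(\E\|\wt_j\|^2)^{1/2}\le C\mu j\sqrt{\mu(1+\mu j)}+\mu\sigma\sqrt j,
\end{equation}
which implies~\eqref{eq:move}.

\section{Proof of Theorem~\ref{th:saddle}}\label{ap:saddle}
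Put $h\triangleq\Pr\{\w_{c,\bt}\in\mathcal{H}\}$, $m\triangleq\lfloor1/\mu\rfloor$ and $\bS_j\triangleq\sum_{l<j}\bxi_l$. Then $\bS_j$ is a martingale with respect to $\F'_j$. We estimate three moments of $\bS_m$.

\emph{First moment.} Assumption~\ref{as:hess} gives $|\br_j|\le\frac\rho2\|\wt_j\|^2+\delta\be_{\bt+j}$. By~\eqref{eq:e} and~\eqref{eq:move},
\begin{equation}\label{eq:r}
\E|\br_j|\le C\mu(1+\mu j)^3\qquad(j\ge0).
\end{equation}
From~\eqref{eq:scalar} we have $\E\{\x_{j+1}|\F'_j\}=(1+\mu\bl)\x_j+\mu\bl\br_j$. Jensen's inequality and~\eqref{eq:eigen} therefore give
\begin{equation}\label{eq:growth}
(1+\mu\tau)\,\E|\x_j|\le\E|\x_{j+1}|+\mu\delta\,\E|\br_j|.
\end{equation}
Iterate this inequality $L$ times. The terminal term $(1+\mu\tau)^{-L}\E|\x_{j+L}|$ tends to zero as $L\to\infty$, because $\E|\x_{j+L}|$ grows at most polynomially by~\eqref{eq:x} and~\eqref{eq:move}. Hence, for $0\le j\le m$,
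\begin{align}
\E|\x_j|&\le\mu\delta\sum_{l\ge0}\frac{\E|\br_{j+l}|}{(1+\mu\tau)^{l+1}}
\le C\mu\sum_{l\ge0}\frac{\mu(2+\mu l)^3}{(1+\mu\tau)^{l+1}}\notag\\
&\le C\mu\int_0^\infty(2+u)^3e^{-\tau u/2}\,du\le C\mu.\label{eq:small}
\end{align}
The comparison with the integral uses $1+\mu\tau\ge e^{\mu\tau/2}$, which holds since $\mu\tau\le1$. Summing~\eqref{eq:scalar} over $j<m$ gives
\begin{equation}
\bS_m=\frac{\x_m-\x_0}{\mu\bl}-\sum_{j<m}(\x_j+\br_j).
\end{equation}
By~\eqref{eq:r}, \eqref{eq:small}, $\bl\ge\tau$ and $m\mu\le1$, we conclude that
\begin{equation}\label{eq:first}
\E|\bS_m|\le C.
\end{equation}

\emph{Second moment.} By~\eqref{eq:uncorrelated} and Assumptions~\ref{as:cov} and~\ref{as:saddle},
\begin{align}
\E\{\bxi_j^2|\F'_j\}&=\sum_kp_k^2\,\bv^\T R_{s,k}(\w_{k,\bt+j})\bv\notag\\
&\ge\sigma_\ell^2\|\bv\|^2-\beta_R\big(\be_{\bt+j}+\|\wt_j\|\big)^\gamma.
\end{align}
Here $\E\|\bv\|^2=h$. For $j<m$, the subtracted term has mean at most $C\mu^{\gamma/2}$, by~\eqref{eq:e}, \eqref{eq:move} and Jensen's inequality. Since the $\bxi_j$ are orthogonal,
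\begin{equation}\label{eq:second}
\E\,\bS_m^2\ge m\big(\sigma_\ell^2h-C\mu^{\gamma/2}\big).
\end{equation}

\emph{Fourth moment.} Expand $(\bS_j+\bxi_j)^4$, and use $\E\,\bS_j^3\bxi_j=0$ and $4\bS_j\bxi_j^3\le2\bS_j^2\bxi_j^2+2\bxi_j^4$. With the Cauchy--Schwarz inequality, this gives
\begin{align}
\E\,\bS_{j+1}^4&\le\E\,\bS_j^4+8\,\E\,\bS_j^2\bxi_j^2+3\,\E\,\bxi_j^4\notag\\
&\le\Big((\E\,\bS_j^4)^{1/2}+4(\E\,\bxi_j^4)^{1/2}\Big)^2.
\end{align}
By~\eqref{eq:noise}, $\E\,\bxi_j^4\le\sigma^4h$. Taking square roots and summing, we get
\begin{equation}\label{eq:fourth}
\E\,\bS_m^4\le16\sigma^4m^2h.
\end{equation}

\emph{Comparison.} H\"older's inequality gives
\begin{equation}
\E\,\bS_m^2\le(\E|\bS_m|)^{2/3}(\E\,\bS_m^4)^{1/3}.
\end{equation}
Insert~\eqref{eq:first}, \eqref{eq:second} and~\eqref{eq:fourth}, divide by $m\sigma_\ell^2$, and use $1/m\le2\mu$:
\begin{equation}
h\le C(\mu h)^{1/3}+C\mu^{\gamma/2}.
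\end{equation}
One of the two terms on the right is at least $h/2$. Thus $h\le C\mu^{1/2}$ or $h\le C\mu^{\gamma/2}$. Since $\gamma\le1$ and $\mu\le1$, the theorem follows in both cases.

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
If $\Delta=0$, then $w_{c,0}$ minimizes $J$. It therefore lies in $\mathcal{M}$, and we take $i^o=0$. If $\Delta>0$, then~\eqref{eq:probG} and Theorem~\ref{th:saddle} give
\begin{equation}
\Pr\{\w_{c,\bt}\notin\mathcal{M}\}\le2\pi/3+C\mu^{\gamma/2},
\end{equation}
which is at most $\pi$ once $\mu\le(\pi/(3C))^{2/\gamma}$. This proves~\eqref{eq:average}. Now choose $n=\lceil\Delta/(\mu^2c_2\pi)\rceil$. Some term of the average in~\eqref{eq:average} is at least $1-\pi$, and its index $i^o\le n-1$ satisfies~\eqref{eq:new}.

\end{document}
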